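# A Constant Incentive Ratio for Housing Markets with Fractional Endowments and a Public Share

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents own fractions of houses, individual rationality and efficiency are incompatible even with weak strategyproofness (Aziz, 2015). We show that the gain from manipulation can nevertheless be limited to a constant factor, provided that a fraction $\varepsilon>0$ of every house is not privately owned. For such markets we give an SD-individually rational and SD-efficient mechanism under which no misreport multiplies an agent's utility by more than $O(1/\varepsilon^2)$. The bound is independent of the numbers of agents and houses and of the sizes of the holdings. The mechanism allows indifferences and runs in time polynomial in the input size and $1/\varepsilon$. In fully owned markets it keeps the efficiency and incentive guarantees and secures each agent a $1-\varepsilon$ fraction of the value of her endowment.

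*Keywords:* Housing markets, Fractional endowments, Incentive ratio, Eating algorithms. *JEL:* C63, C78, D47.

## 1. Introduction

In the housing market of Shapley and Scarf (1974), each agent brings one house and leaves with one house. With strict preferences, the Top Trading Cycles mechanism (TTC) is the only one that is individually rational, efficient and strategyproof (Roth, 1982; Ma, 1994).

Time-shares, time banks and tradable lottery chances call for a model in which agents own fractions of several houses. Allocations are then compared by stochastic dominance (SD). Two families of individually rational and efficient mechanisms have been developed for this model. The first extends the eating algorithms of Bogomolnaia and Moulin (2001) and Katta and Sethuraman (2006) by treating endowments as constraints (Yılmaz, 2010; Athanassoglou and Sethuraman, 2011). The second extends TTC (Yu and Zhang, 2020a,b). Neither can be strategyproof (Athanassoglou and Sethuraman, 2011), and Aziz (2015) ruled out weak strategyproofness as well.

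These theorems do not say how much a manipulator must be allowed to gain. The standard measure is the *incentive ratio* (Chen, Deng and Zhang, 2011), the largest factor by which a misreport can raise an agent's utility. Without endowments, the probabilistic serial mechanism has ratio $3/2$ when there are at least as many agents as objects (Wang, Wei and Zhang, 2020). Endowments make the problem harder. The ratio of competitive equilibrium, for example, is unbounded in exchange economies (Polak, 2016). We know of no earlier SD-efficient mechanism that secures even a fixed positive fraction of arbitrary fractional endowments and has a ratio bounded independently of the size of the market.

In this paper we construct one. If a fraction $\varepsilon>0$ of each house is public, our mechanism is exactly individually rational, exactly efficient, and has incentive ratio $O(1/\varepsilon^2)$ (Theorem 1). No large-market assumption is needed, and a single agent may own most of the market. In a fully owned market, the public share can be created by taxing endowments at rate $\varepsilon$ (Corollary 1) or by adding a little supply (Corollary 2). The public share alone does not explain the result. For every $\varepsilon\le1/3$, strategyproofness remains impossible, and both eating at equal speeds and proportional fractional TTC have ratios that grow at least polynomially in the number of agents (Propositions 1 and 2).

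The two known approaches fail for different reasons. Under eating at equal speeds, the owner of a popular house gains by threatening to keep it. Trading removes the need for this threat, but it lets a small trade set off a cascade of larger changes. We use an eating procedure in the style of Athanassoglou and Sethuraman (2011) and let owners of popular houses eat faster. The extra speed is spread over time, starting before the house runs out and growing afterwards. It is chosen so that everything an agent can change by misreporting, including the speeds of others, is bounded in terms of her own truthful speed.

Rewarding an owner when her house is demanded goes back to Abdulkadiroğlu and Sönmez (1999), and appears in eating form in Yu and Zhang (2020a). A small relaxation of individual rationality was used by Echenique, Miralles and Zhang (2021) to obtain existence of pseudo-market equilibria.

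## 2. Preliminaries

### 2.1. Model

There is a set $N$ of $n$ agents and a set $H$ of $m$ houses. House $h$ has supply $s(h)>0$ and agent $i$ has demand $w_i>0$. For a vector $z$ indexed by houses, we write $z(S)=\sum_{h\in S}z(h)$. We assume $s(H)=\sum_i w_i$. An imbalance can be removed by adding an indifferent agent or an unowned null house.

Agent $i$ reports a complete and transitive preference $\succsim_i$ over $H$. Her *upper contour sets* are the sets $F_i(h)=\{g:g\succsim_i h\}$. They form a chain whose largest member is $H$.

Agent $i$ has an endowment $e_i\in\mathbb R_{\ge0}^H$ with $e_i(H)\le w_i$. Supplies, demands and endowments are known to the mechanism. The market has *public share* $\varepsilon$ if
$$\sum_{i\in N}e_i(h)\le(1-\varepsilon)s(h)\qquad\text{for all }h\in H.$$
It is *fully owned* if $\sum_i e_i(h)=s(h)$ for all $h$. Fully owned markets are the ones studied by Aziz (2015).

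An *assignment* $x$ gives each agent an allocation $x_i\in\mathbb R_{\ge0}^H$ such that $x_i(H)=w_i$ and $\sum_i x_i(h)=s(h)$. With unit demands and integer supplies, it is a random assignment. A *mechanism* selects an assignment for every market and every profile of reports.

**Example 1.** Let $0<\varepsilon\le1/3$ and $n\ge3$. Houses $a,b,c$ have supplies $1$, $1$ and $n-2-\varepsilon$. Agent 1 has demand $1-\varepsilon$ and owns $1-\varepsilon$ units of $a$. The other agents have unit demand and own nothing. The preferences are
$$1:\ b,c,a\qquad\qquad 2,\dots,n:\ a,b,c.$$
This market has public share $\varepsilon$.

### 2.2. Properties of allocations and mechanisms

We write $x_i\succsim_i^{SD}y_i$ if $x_i(U)\ge y_i(U)$ for every upper contour set $U$ of agent $i$.

- An assignment $x$ is *SD-efficient* if no assignment $y$ satisfies $y_i\succsim_i^{SD}x_i$ for all $i$, strictly for some $i$.
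- An assignment $x$ is *SD-individually rational (SD-IR)* if $x_i\succsim_i^{SD}e_i$ for all $i$.
- A mechanism has *incentive ratio at most* $\rho$ if the following holds for every agent $i$ and all reports of the others. If $x$ is the outcome when $i$ is truthful and $x'$ is the outcome when she misreports, then $x_i'(U)\le\rho\,x_i(U)$ for every upper contour set $U$ of her true preference.

Every nonnegative utility function consistent with $\succsim_i$ is a nonnegative combination of indicators of upper contour sets. Hence $\rho$ bounds the gain in additive or expected utility for all such functions at once. Ratio 1 is SD-strategyproofness.

## 3. The result

**Theorem 1.** *For every $\varepsilon\in(0,1]$, there is an SD-IR and SD-efficient mechanism for markets with public share $\varepsilon$ whose incentive ratio is at most $3000/\varepsilon^2$. For rational data, including $\varepsilon$, it runs in time polynomial in the input size and $1/\varepsilon$.*

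We have not tried to optimize the constant. We first describe an eating procedure for given speeds and attach prices to it. We then compare two runs of the procedure, and finally choose the speeds. We write $z^+=\max\{z,0\}$, and $\|\pi\|=\sum_h s(h)|\pi_h|$ for $\pi\in\mathbb R^H$.

### 3.1. Eating with given speeds

A *claim* consists of an amount and a nonempty set of houses from which that amount is to be served. To *place* a claim is to distribute its amount over its set. For a collection of claims, let $q(S)$ be the total amount of the claims whose sets lie in $S$.

By Hall's theorem, the claims can be placed within the supplies if and only if $q(S)\le s(S)$ for all $S$. We then call them *feasible*, and call $S$ *tight* if $q(S)=s(S)$. Since $q$ is supermodular, a union of tight sets is tight.

Time runs from $0$ to an integer $L$. Agent $j$ has speed $v_j(k)>0$ during $(k-1,k]$, where $v_j(L)\ge w_j$. Put
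$$B_j(t)=\min\Big\{w_j,\ \int_0^t v_j(\lceil u\rceil)\,du\Big\}.$$

Divide the demand of $j$ into *lots*. For each house $h$ she has an endowed lot of size $e_j(h)$ with *floor* $F_j(h)$. She also has a free lot of size $w_j-e_j(H)$ with floor $H$. We regard each lot as a continuum of *pieces*. By time $t$, a fraction $B_j(t)/w_j$ of each lot has been *activated*, and the rest is *waiting*.

Let $D(t)$ be the largest tight set at time $t$. Pieces give rise to claims as follows.

- A waiting piece of an endowed lot is a claim on its floor. A waiting piece of the free lot is not a claim.
- A piece with floor $F$ that is activated at time $u$ becomes a claim on the smallest upper contour set $W$ of its owner such that $W\subseteq F$ and $W\not\subseteq D(u)$. If there is no such set, it is a claim on $F$. It does not change afterwards.

This process is well defined and preserves feasibility. Initially $q(S)\le(1-\varepsilon)s(S)$ for all $S$. While $D$ is fixed, every $q(S)$ is continuous and nondecreasing in time. It is constant when $S\subseteq D$. Indeed, a newly activated piece claims a subset of $D$ only if it claims its floor. An endowed piece already did so, and if $H\subseteq D$ then no free pieces are left waiting. Every set not contained in $D$ has positive slack, so we can continue until one of them becomes tight and $D$ grows. This happens at most $m$ times.

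At time $L$ all pieces are claims, so $D(L)=H$. Let $\tau(h)$ be the first time at which $h\in D(t)$, and put $\tau(V)=\max_{h\in V}\tau(h)$. Let $q_{j,t}(S)$ be agent $j$'s part of $q(S)$ at time $t$.

The *outcome* is an assignment $x$ that maximizes $\sum_j\sum_V x_j(V)$ subject to $x_j(V)\ge q_{j,L}(V)$ for all $j$ and $V$. Here $V$ ranges over the upper contour sets of $j$. Placing the final claims within the supplies shows that the constraints can be met.

**Lemma 1.** *The outcome is SD-IR and SD-efficient. For every agent $j$ it satisfies*

1. *$x_j(Z)\ge q_{j,t}(Z)$ for all $Z\subseteq H$ and all $t$;*
2. *$x_j(V)\ge B_j(\tau(V))$ for each of her upper contour sets $V$.*

*Proof.* An assignment that SD-dominates $x$ would satisfy the constraints and have a larger objective value. Hence $x$ is SD-efficient.

All claims of $j$ inside $Z$ lie in her largest upper contour set $V\subseteq Z$, if there is one. The set of a claim can only shrink over time, so
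$$x_j(Z)\ge x_j(V)\ge q_{j,L}(V)\ge q_{j,t}(Z).$$
This proves part 1, and $t=0$ gives SD-IR. For part 2, a piece activated at time $u<\tau(V)$ claims a subset of $V$, because $V\not\subseteq D(u)$. ∎

### 3.2. Prices

We need to measure the demand for a house before it enters $D(t)$. Fix a time $t$ and a vector $\pi\in[0,1]^H$. The *visible* claims are all activated pieces, together with a fraction $\pi_h$ of the waiting pieces of each endowed lot for house $h$.

**Lemma 2.** *There is a unique $\pi=\pi(t)\in[0,1]^H$ whose visible claims can be placed so that every house $h$ receives $s(h)\pi_h$ and every claim uses only houses that minimize $\pi$ within its set. Define the prices*
$$p_h=\pi_h+(t-\tau(h))^+.$$
*Then $\pi_h=1$ on $D(t)$, so that $\pi_h=\min\{1,p_h\}$ for all $h$. In this placement, every visible claim uses only houses of least price within its set.*

*Proof.* Consider any list of claims, with amount $\mu_V$ on the set $V$. For a placement that may exceed the supplies, let $s(h)\lambda_h$ be the amount put on $h$. Call the placement *balanced* if each claim uses only houses that minimize $\lambda$ within its set. A placement minimizing $\sum_h s(h)\lambda_h^2$ is balanced. (This is the lexicographically optimal base of Fujishige, 1980.)

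Take balanced placements of two lists $\mu,\mu'$, and let $S=\{h:\lambda'_h>\lambda_h\}$. If the second placement puts part of the claim on $V$ into $S$, then $\min_V\lambda'>\min_V\lambda$. Every minimizer of $\lambda$ in $V$ then lies in $S$, so the first placement puts all of $\mu_V$ into $S$. Thus
$$\sum_h s(h)(\lambda_h'-\lambda_h)^+\le\sum_V(\mu_V'-\mu_V)^+.$$
By symmetry, $\|\lambda-\lambda'\|\le\sum_V|\mu_V-\mu'_V|$. In particular, the list determines $\lambda$.

If the list is feasible, then $\lambda\le1$. This is because the set of houses with the largest $\lambda_h$ is used only by claims contained in it. Sending $\pi$ to the vector $\lambda$ of its visible claims therefore maps $[0,1]^H$ into itself. Since $\sum_j e_j(h)\le(1-\varepsilon)s(h)$, this map is a contraction with factor $1-\varepsilon$. Its unique fixed point is $\pi(t)$.

Now put each remaining claim from an endowed lot for $h$ on $h$ itself. This places all claims at time $t$, and house $h$ receives at most
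$$s(h)\big(\pi_h+(1-\varepsilon)(1-\pi_h)\big)\le s(h).$$
For $u\le t$, the tight set $D(u)$ is filled by the claims contained in it, and no other claim uses it. In particular, $\pi_h=1$ on $D(t)$.

Suppose that a visible claim on $V$ uses $h$. If $h\in D(t)$, then $V\subseteq D(\tau(h))$, so $p_h\le p_g$ for all $g\in V$. Otherwise, $p_h=\pi_h\le\pi_g\le p_g$ for all $g\in V$. ∎

We fix such a placement, spreading all visible pieces with the same set in the same proportions. Define the *income* of agent $j$ by
$$I_j(t)=\sum_h e_j(h)\pi_h(t).$$
Her visible claims total at most $B_j(t)+I_j(t)$. Summing over agents and using $\sum_jI_j(t)\le(1-\varepsilon)\|\pi(t)\|$ gives
$$\varepsilon\|\pi(t)\|\le\sum_jB_j(t).\tag{1}$$

### 3.3. Comparing two runs

Consider two runs in the same market, with speeds $v$ and $v'$, in which all agents other than $i$ make the same reports. Primes refer to the second run. For $t\in\{1,\dots,L\}$, put
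$$\Delta_j(t)=\sum_{k\le t}|v_j(k)-v_j'(k)|,\qquad \Delta(t)=\sum_{j\in N}\Delta_j(t),\qquad E(t)=\Delta(t)+B_i(t)+I_i(t).$$

**Lemma 3.**

1. *$\|\pi(t)-\pi'(t)\|\le2E(t)/\varepsilon$. If $i$ also makes the same report in both runs, the bound improves to $2\Delta(t)/\varepsilon$.*
2. *If $U\subseteq H$ satisfies $\tau(U)<t$ in the first run, then $x_i'(U)\le2E(t)/\varepsilon$.*

*Proof.* We drop the argument $t$ and write $p(V)=\min_{h\in V}p_h$.

*Pairing pieces.* We pair a piece in the first run with a piece of the same lot in the second run if both are activated at the same time $u<t$, or if both are waiting at time $t$. This can be done so that at most $\Delta_j$ of agent $j$'s demand is unpaired in each run.

To see this, let $t^*$ be the smaller of $t$ and the first time at which $B_j$ or $B_j'$ reaches $w_j$. We can pair an amount $\int_0^{t^*}\min\{v_j,v'_j\}$ of activated pieces. We can also pair an amount $w_j-\max\{B_j(t^*),B'_j(t^*)\}$ of waiting pieces, which is zero if $t^*<t$. The remainder is at most $\int_0^{t^*}|v_j-v_j'|\le\Delta_j$. Note also that $B_j'\le B_j+\Delta_j$.

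Among the paired waiting pieces of an endowed lot for $h$, we take the visible fractions $\pi_h$ and $\pi'_h$ to be nested.

*A substitution property.* Take paired pieces of an agent whose report is unchanged, and suppose that they are claims on $V$ and $V'$. We show the following, which also holds with the runs exchanged.

> (∗) If some house $h$ minimizing $p'$ in $V'$ has $p_h'>p_h$, then $V\subseteq V'$, and every house $g$ minimizing $p$ in $V$ has $p_g'>p_g$.

For $u<t$, we have $W\not\subseteq D(u)$ if and only if $p(W)<1+t-u$. Put $c=1+t-u$ if the pieces were activated at $u$, and $c=0$ if they are waiting. Then $V$ is the smallest upper contour set $W$ inside the floor with $p(W)<c$, or the floor if there is none. The set $V'$ is defined in the same way from $p'$.

The hypothesis of (∗) gives $p'(V')>p(V')$. If $V'\subsetneq V$, then $p'(V')<c\le p(V')$, a contradiction. So $V\subseteq V'$. If $V\subsetneq V'$, then $p(V)<c\le p'(V)$. Thus $p'(V)>p(V)$ whether or not $V=V'$. It follows that $p'_g\ge p'(V)>p(V)=p_g$, which proves (∗).

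*Part 1.* Let $S=\{h:p_h'>p_h\}$ and $G=\sum_hs(h)(\pi_h'-\pi_h)^+$. Since $\pi=\min\{1,p\}$, the number $G$ is the visible amount placed on $S$ in the second run minus that in the first.

Let $j\ne i$. By (∗), if one of her paired pieces uses $S$ in the second run, then its partner is either invisible or placed entirely on $S$. Her contribution to $G$ is therefore at most
$$\Delta_j+\sum_he_j(h)(\pi_h'-\pi_h)^+.$$
Agent $i$ contributes at most
$$B_i'+I_i'\le B_i+I_i+\Delta_i+\sum_he_i(h)(\pi_h'-\pi_h)^+.\tag{2}$$
Summing gives $G\le E+(1-\varepsilon)G$, so $G\le E/\varepsilon$.

With the runs exchanged, agent $i$ contributes at most $B_i+I_i$, and the same argument gives $\sum_hs(h)(\pi_h-\pi_h')^+\le E/\varepsilon$. Adding the two bounds proves the first assertion. If her report is unchanged, we treat her like the others, and $\Delta$ replaces $E$.

*Part 2.* Put
$$P=\{h:p_h>1,\ p_h>p_h'\},\qquad R=\{h:p_h'>1,\ p_h'\ge p_h\}.$$
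These sets partition $Z=\{h:\max\{p_h,p'_h\}>1\}$, and $U\subseteq Z$. Visible claims fill $P$ in the first run and $R$ in the second. Let $z_j$ be the visible amount that agent $j$ places on $P$ in the first run plus the visible amount that she places on $R$ in the second. Then $\sum_jz_j=s(Z)$.

Let $j\ne i$. A second-run claim that uses $R$ has least price above 1, so its set lies in $Z$. Likewise, a first-run claim that uses $P$ has its set in $Z$. If the latter claim is paired, apply (∗) with the runs exchanged. Its partner is then a second-run claim, visible or not, whose set lies in $Z$ and which contributes nothing to the visible amount on $R$. No second-run piece is counted twice, and so, by Lemma 1,
$$z_j\le q'_{j,t}(Z)+\Delta_j\le x_j'(Z)+\Delta_j.$$
Also $z_i\le B_i+I_i+B_i'+I_i'$. Using (2), we obtain
$$x_i'(U)\le s(Z)-\sum_{j\ne i}x_j'(Z)\le z_i+\sum_{j\ne i}\Delta_j\le2E+(1-\varepsilon)G\le\frac{2E}{\varepsilon}.\qquad∎$$

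### 3.4. Choosing the speeds

Lemma 3 bounds what a manipulator can obtain by her truthful activity and income and by the change in everyone's speeds. Her speed should therefore reflect her income. But incomes depend on speeds, and this feedback must be controlled. We do so by averaging incomes over time with the kernel
$$K(r)=\frac{5^r}{1+r^2}\qquad(r\in\mathbb Z).$$
It satisfies $K(0)=1$ and
$$2\le\frac{K(r+1)}{K(r)}\le\frac{25}2,\qquad\sum_{l\in\mathbb Z}K(r-l)K(l)\le13K(r).$$

The lower bound on the quotient is equivalent to $(3r-1)(r-1)\ge0$. Replacing $r$ by $-r-1$ gives the upper bound. For the last inequality, use $1+r^2\le2(1+l^2)+2(1+(r-l)^2)$ and $\sum_{l\in\mathbb Z}1/(1+l^2)<13/4$. Weights with this last property are familiar in harmonic analysis as subconvolutive weights.

For a sequence $y$ on $\{1,\dots,L\}$, write $(K*y)(k)=\sum_{l=1}^LK(k-l)y(l)$. If $y$ is a nonnegative combination of shifts of $K$, then
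$$\sum_{l=1}^k y(l)\le2y(k),\qquad y(k+1)\le\tfrac{25}2\,y(k),\qquad K*y\le13y.\tag{3}$$

Set
$$\eta=\frac{\varepsilon}{104},\qquad\sigma=\frac{\varepsilon\min_hs(h)}{4n},$$
and let $L$ be the least positive integer with $\sigma K(L)\ge\max_jw_j$. These parameters do not depend on the reports.

A *forecast* is a nonnegative array $J=(J_j(l))$, with $j\in N$ and $1\le l\le L$. It determines the speeds
$$v_j(k)=\sigma K(k)+\eta\,(K*J_j)(k).\tag{4}$$
Let $\Psi(J)=(I_j(l))$ be the incomes in the run with these speeds. Call $J$ *accurate* if
$$\sum_j|J_j(l)-I_j(l)|\le\sigma\qquad\text{for all }l.$$

**The mechanism.** Find an accurate forecast for the reported preferences, and return the outcome of the eating procedure with speeds (4).

**Lemma 4.** *The map $\Psi$ is a contraction with factor $1/2$ in the norm $\|J\|_*=\max_l\sum_j|J_j(l)|/K(l)$. In particular, an accurate forecast exists. Under every accurate forecast, $D(1)=\emptyset$.*

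*Proof.* Let $\|J-J'\|_*=\gamma$. By (3) and (4), $\sum_j|v_j(k)-v_j'(k)|\le13\eta\gamma K(k)$, and hence $\Delta(l)\le26\eta\gamma K(l)$. Lemma 3 with identical reports gives
$$\sum_j|I_j(l)-I_j'(l)|\le\|\pi(l)-\pi'(l)\|\le\frac{52\eta}{\varepsilon}\,\gamma K(l)=\frac\gamma2K(l).$$
So $\Psi$ is a contraction, and its fixed point is accurate.

Now let $J$ be accurate, and put $A=\max_k\sum_jv_j(k)/K(k)$. By (1) and (3), $\sum_jI_j(l)\le2AK(l)/\varepsilon$. Therefore $\|J\|_*\le2A/\varepsilon+\sigma$, and (4) gives
$$A\le n\sigma+13\eta\Big(\frac{2A}\varepsilon+\sigma\Big)\le\frac98n\sigma+\frac A4.$$
Thus $A\le3n\sigma/2$. Since $K(1)=5/2$, inequality (1) yields $\|\pi(1)\|\le15n\sigma/(4\varepsilon)<\min_hs(h)$. No house has $\pi_h(1)=1$, so $D(1)=\emptyset$. ∎

### 3.5. Proof of Theorem 1

SD-IR and SD-efficiency follow from Lemma 1.

*Incentive ratio.* Compare the run in which $i$ is truthful with a primed run in which she misreports. Both use accurate forecasts. Let $y=v_i$ be her truthful speed. It satisfies (3), and by (4),
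$$\sigma\le y(l),\qquad\eta J_i(l)\le\eta(K*J_i)(l)\le y(l).\tag{5}$$
Put
$$d(k)=\sum_j|v_j(k)-v_j'(k)|,\qquad M=\max_k\frac{d(k)}{y(k)}.$$
By (3), $\Delta(l)\le2My(l)$ and $B_i(l)\le2y(l)$. Accuracy gives $I_i(l)\le J_i(l)+\sigma$. Hence
$$E(l)\le(2M+3)y(l)+J_i(l).\tag{6}$$
By part 1 of Lemma 3 and the accuracy of both forecasts,
$$\sum_j|J_j(l)-J_j'(l)|\le\frac{2E(l)}\varepsilon+2\sigma\le\frac2\varepsilon\Big((2M+4)y(l)+J_i(l)\Big).$$
Convolving with $\eta K$ and using (3)–(5) gives
$$d(k)\le\frac2\varepsilon\Big(13\eta(2M+4)+1\Big)y(k)=\Big(\frac M2+1+\frac2\varepsilon\Big)y(k).$$
It follows that $M\le2+4/\varepsilon$. Substituting this and (5) into (6), we get
$$E(l)\le\Big(7+\frac8\varepsilon+\frac{104}\varepsilon\Big)y(l)\le\frac{119}\varepsilon\,y(l).\tag{7}$$

Let $U$ be an upper contour set of her true preference. If $B_i(\tau(U))=w_i$, then $x_i(U)=w_i\ge x_i'(U)$ by Lemma 1. Otherwise $\tau(U)<L$, and $\tau(U)>1$ by Lemma 4. Let $k=\lfloor\tau(U)\rfloor$, so that $1\le k\le L-1$. By Lemma 1,
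$$x_i(U)\ge B_i(\tau(U))\ge y(k).$$
Apply part 2 of Lemma 3 at time $k+1$, followed by (7) and (3):
$$x_i'(U)\le\frac{238}{\varepsilon^2}\,y(k+1)\le\frac{2975}{\varepsilon^2}\,y(k)\le\frac{3000}{\varepsilon^2}\,x_i(U).$$

*Running time.* Since $K(L)\ge2^L$, the horizon $L$ is polynomial in the input size.

Consider first a run with given rational speeds. It has at most $L+n+m$ phases. A phase ends when the speeds change, some $B_j$ reaches $w_j$, or $D$ grows. Within a phase, the amounts claimed on the at most $nm$ upper contour sets are affine in time. A linear program finds how long they remain feasible, and maximum flow computations find the largest tight set.

The times $t_1<\dots<t_r$ at which $D$ grows have polynomial encoding length. Indeed, if $V$ is the largest upper contour set of $j$ inside $D(t_a)$, then
$$q_{j,t_a}(D(t_a))=e_j(V)+\Big(1-\frac{e_j(V)}{w_j}\Big)B_j(\tau(V)),$$
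where $\tau(V)\in\{t_1,\dots,t_a\}$. At each of these times, use the linear segment of $B_j$ immediately to its left. Tightness of the sets $D(t_a)$ then gives a triangular linear system for $t_1,\dots,t_r$, with coefficients of polynomial length. Its diagonal is positive, because $D(t_a)$ is not tight before $t_a$. Thus a run takes polynomial time.

Each $\pi(l)$ can be approximated by iterating the contraction in Lemma 2 and rounding after each step. A step is a convex quadratic program, which is solvable in polynomial time (Kozlov, Tarasov and Khachiyan, 1980). Error $\zeta$ is reached after $O(\varepsilon^{-1}\log(2+s(H)/\zeta))$ steps.

Take $\zeta=\sigma/(6K(L))$. Starting from $J=0$, iterate $\Psi$ with error at most $\zeta$ in $\|\cdot\|_*$, keeping the entries nonnegative and on a fixed grid. After $r$ iterations, the distance to the fixed point is at most $2^{-r}s(H)+2\zeta$. Polynomially many iterations make this at most $4\zeta$. Then $\|J-\Psi(J)\|_*\le6\zeta$, so $J$ is accurate. One last run and one linear program give the outcome. ∎

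### 3.6. Consequences and limits

Theorem 1 applies to every fully owned market in either of two ways.

**Corollary 1.** *For every $\varepsilon\in(0,1]$, there is an SD-efficient mechanism for fully owned markets that has incentive ratio at most $3000/\varepsilon^2$ and satisfies $x_i\succsim_i^{SD}(1-\varepsilon)e_i$ for all $i$.*

*Proof.* Apply Theorem 1 to the endowments $(1-\varepsilon)e_i$, leaving supplies and demands unchanged. ∎

Nothing is discarded here: every agent still receives as many units as she brought.

**Corollary 2.** *Suppose that the supply of every house in a fully owned market is multiplied by $1+\delta$, where $\delta>0$, and that the surplus may stay unassigned. Then there is a mechanism that is SD-IR, is SD-efficient for the enlarged supplies, and has incentive ratio at most $3000(1+1/\delta)^2$.*

*Proof.* Add an indifferent agent who owns nothing and whose demand is the surplus. The resulting market has public share $\delta/(1+\delta)$. ∎

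For $\varepsilon<1/2$, the ratio in Theorem 1 cannot be reduced to 1. The following argument quantifies the conflict between the two manipulating agents in the proof of Aziz (2015).

**Proposition 1.** *For $0\le\varepsilon<1/2$, every SD-IR and SD-efficient mechanism for markets with public share $\varepsilon$ has incentive ratio at least $3/2-\varepsilon$.*

*Proof.* Houses $a,b,c$ have unit supply. Agent 1 has demand 2, owns $1-\varepsilon$ of each of $a$ and $b$, and ranks $c,a,b$. Agent 2 has demand 1, owns $1-\varepsilon$ of $c$, and ranks $a,b,c$. The truthful outcome satisfies $x_1(\{a,c\})+x_2(a)\le2$.

If agent 2 reports $a,c,b$, efficiency forces $x_1'(a)=0$ or $x_2'(c)=0$. Together with SD-IR, either case gives $x_2'(a)\ge1-\varepsilon$. If instead agent 1 reports $a,c,b$, efficiency forces $x_1'(b)=0$ or $x_2'(c)=0$. Either case gives $x_1'(\{a,c\})\ge2-\varepsilon$. Hence the ratio $\rho$ satisfies $2\rho\ge3-2\varepsilon$. ∎

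Finally, we show that a public share does not rescue the two standard approaches. In *proportional fractional TTC* (Yu and Zhang, 2020b), each agent consumes her best remaining house at the rate at which her own endowment is consumed. The consumption of a house is charged to its owners in proportion to their shares. To run it, we first hand the public shares to agents whose demand exceeds their endowment. In the markets below there is only one such agent.

**Proposition 2.** *Let $0<\varepsilon\le1/3$. On markets with public share $\varepsilon$ and strict preferences:*

1. *the procedure of Section 3.1 with equal speeds has incentive ratio at least $n/3$, for every $n\ge3$;*
2. *proportional fractional TTC has incentive ratio at least $(n/2)^{0.15}$, for infinitely many $n$.*

*Proof.* For part 1, take Example 1 with unit speeds. Under truthful reports, $\{a,b\}$ becomes tight at time $2/n$, and agent 1 gets $2/n$ of $b$. If she reports $b,a,c$, the others still claim all of $a$, and SD-IR gives her $1-\varepsilon$ of $b$.

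For part 2, let $\alpha=1-\varepsilon$ and let $r$ be odd. There is a house $a_\nu$ for every binary word $\nu$ of length at most $r$. The houses with $|\nu|=r$ are called *leaves*. For $|\nu|<r$ there are also houses $b_\nu$ and $c_\nu$. The supplies are
$$s(a_\emptyset)=\alpha,\qquad s(b_\nu)=s(a_{\nu0})=\alpha s(a_\nu),\qquad s(c_\nu)=s(a_{\nu1})=\alpha^2s(a_\nu).$$
The leaves have total supply $X=\alpha(\alpha+\alpha^2)^r$. Three further houses $g,h,z$ have supplies $1$, $\alpha$ and $X/\alpha$. There are $n=2^{r+1}$ agents.

- For each $|\nu|<r$, one tenant owns a fraction $\alpha$ of $a_\nu$, and her ranking begins $b_\nu,a_{\nu0}$. Another owns a fraction $\alpha$ of $b_\nu$, and her ranking begins $c_\nu,a_{\nu1}$.
- Tenant $i$ owns a fraction $\alpha$ of $g$ and of $z$. She ranks $h$ first and the leaves next.
- A newcomer owns nothing. She ranks $g,h$ first, then the triples $c_\nu,b_\nu,a_\nu$ in order of increasing $|\nu|$, then $z$, and then the leaves.

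Each tenant's demand equals the size of her endowment, so the newcomer receives all public shares. As she holds part of every house, she takes part in every trade. We may thus let her eat down her list, while each tenant eats $\alpha$ units for every unit consumed of a house that she co-owns.

Call $\nu$ *early* if a tenant eats $a_\nu$ before the newcomer reaches its triple, or reaches $z$ in the case of a leaf. Let $|\nu|<r$. If $\nu$ is early, its two tenants eat all of $b_\nu$ and $c_\nu$ while $a_\nu$ is being eaten, and neither child of $\nu$ is early. If $\nu$ is not early, the newcomer eats $c_\nu,b_\nu,a_\nu$ in turn. The two tenants then eat all of $a_{\nu1}$ and $a_{\nu0}$, so both children are early.

While the newcomer eats $g$, a truthful agent $i$ eats $h$. The root is not early, so all leaves are early, and $i$ gets only $\alpha$ units from the set consisting of $h$ and the leaves. If she instead ranks $a_\emptyset$ first and the leaves next, the root is early and no leaf is. She then eats all $X$ units of the leaves while the newcomer eats $z$. Her gain is a factor of $(\alpha+\alpha^2)^r\ge(10/9)^r\ge(n/2)^{0.15}$. ∎

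Our bounds do not determine how the optimal ratio depends on $\varepsilon$. In particular, we do not know whether a constant ratio is compatible with exact SD-IR and SD-efficiency in all fully owned markets when no supply is added.
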